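\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\av}[1]{\langle #1\rangle_T}

\begin{document}
\title{Bounding the Age of Information of Max-Weight with Estimation:
A Short Proof and a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station relays packets from sources with renewal packet generation
to their destinations, over unreliable and delayed links, with late feedback
or none. Zhao and Kadota state that a suitably weighted Max-Weight Policy,
driven by conditional-mean estimates, achieves a weighted Age of Information
(AoI) between a lower bound $L_B$ and the AoI of the Optimal Randomized
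Policy, and that the latter is at most $\rho L_B$ for an explicit $\rho\ge3$.

We give a short, self-contained proof based on one counting argument and one
telescoping identity. It covers all inter-generation periods with finite
second moment. The first two inequalities hold as stated. The third is false
for some networks with unequal sources, so we prove it with the smallest
valid constant that depends only on the priorities and the generation laws.
This constant is at most $\rho$ when, for example, the generation rates are
equal. We also show that both policies are within a factor $3$ of the optimal
AoI, so $\rho$ remains valid as a ratio to the optimum.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) at a destination is the current time minus the
timestamp of the newest packet it holds. A scheduler that wants to keep this
quantity small often cannot see it, because timestamps are created at the
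sources and acknowledgments come late or not at all.

Zhao and Kadota~\cite{ZK} study this situation for a base station (BS) that
serves up to $K$ of $N$ sources per slot. Their Max-Weight (MW) Policy
replaces the unknown ages by conditional means. Their main
result~\cite[Theorem~7]{ZK} compares its weighted average AoI $J^{MW}$ with
that of the Optimal Randomized Policy $R$ and with a lower bound $L_B$:
\begin{equation}\label{eq:claim}
L_B\le J^{MW}\le J^R\le\rho L_B .
\end{equation}
If source $i$ has priority $\alpha_i$, inter-generation period $X_i$ and
rate $\lambda_i=1/\E[X_i]$, their constant is
\begin{equation}\label{eq:rho}
\rho=2+\frac{\sum_i\alpha_i\lambda_i^2\E[X_i^2]}{\sum_i\alpha_i}\ \ge 3 .
\end{equation}

\vspace{0.5ex}
\noindent\textbf{Challenge.}
The argument in~\cite{ZK}, which is the only one we know for this model,
rests on three separate analyses. The lower bound extends, with details
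omitted, a result of~\cite{KM} that is derived from an almost-sure
representation of AoI by inter-delivery times and packet delays. The value of
$J^R$ is obtained from the AoI formula for the preemptive last-come
first-served G/G/1 queue~\cite{TTM}. The bound on $J^{MW}$ comes from a
Lyapunov drift computation. We want a proof that needs neither imported
result and is short enough for every constant to be checked.

\vspace{0.5ex}
\noindent\textbf{Main Contributions.}
We work in the model of~\cite{ZK}, with its assumption of bounded $X_i$
relaxed to $\E[X_i^2]<\infty$. As in the proof given there, MW uses exact
conditional means and weights tuned to $R$.
\begin{itemize}
\item We prove $L_B\le J^{MW}\le J^R\le\rho^*L_B$ from first principles
(Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:rhostar}
\rho^*=2+\frac{\big[\sum_i\alpha_i(\lambda_i\E[X_i^2]-3)\big]^+}
{\sum_i\alpha_i(1/\lambda_i+1)}
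\end{equation}
and $[x]^+=\max\{x,0\}$. The lower bound follows because a packet has each
age at most once. The value of $J^R$ and the bound on $J^{MW}$ both follow
from the single identity~\eqref{eq:balance}. No inter-delivery times,
almost-sure limits or queueing formulas are used.
\item We show that the change of constant is forced. For given priorities
and generation laws, $\rho^*$ is the smallest constant valid for all $K$,
channels and delays (Proposition~\ref{prop:tight}). If $\rho^*\le\rho$, our
theorem implies~\eqref{eq:claim}. If $\rho^*>\rho$, the last inequality
in~\eqref{eq:claim} fails for some network, and this happens already with
two sources.
\item We deduce that $R$ and MW are within a factor $3\le\rho$ of every
non-anticipative policy, however variable the inter-generation periods are.
\end{itemize}

\vspace{0.5ex}
\noindent\textbf{Related Work.}
The closest predecessor of~\cite{ZK} is the work of Kadota and
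Modiano~\cite{KM} on Bernoulli generation with $K=1$ and full observation.
From it we take the program defining $L_B$, the test point $q_i/p_i$ in
Theorem~\ref{thm:R}, and the weights of MW. Our comparison of MW with $R$ is
the linear drift comparison of~\cite{KM,ZK}, an instance of the method
in~\cite{Neely}, with the sum over time taken first. The saving is that the
same sum also evaluates $R$, for which~\cite{KM} solves a two-dimensional
Markov chain. Max-Weight under partial observation was analyzed for
Bernoulli generation by Liu et al.~\cite{Liu}.

Our counting argument is a discrete, finite-horizon form of the fact that
the AoI density is at most the delivery rate. That fact follows from the
formula of Inoue et al.~\cite{Inoue}, and a bound of the same type is used
in~\cite{Li}. The splitting of AoI into source age plus mean service time is
known for preemptive exponential service~\cite{SU}. Saurav~\cite{Saurav}
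proved a factor $3$ for randomized scheduling in a continuous-time model
with Poisson generation, also by using a lower bound that accounts for the
randomness of generation.

Sec.~\ref{sec:model} sets up the model and the identity.
Secs.~\ref{sec:lb}, \ref{sec:R} and~\ref{sec:MW} treat the lower bound, the
randomized policy and MW, in that order. Sec.~\ref{sec:tight} shows that
$\rho^*$ is tight and gives the counterexample. Sec.~\ref{sec:final}
concludes.

\section{Network Model}\label{sec:model}

Slots are indexed by $t\ge1$. Source $i\in\{1,\dots,N\}$ generates a packet
in slot $1$ and then after i.i.d.\ periods distributed as a positive integer
variable $X_i$ with $\E[X_i^2]<\infty$. It stores only its newest packet,
whose \emph{system time} $z_i(t)$ is $0$ in the slot of generation and grows
by one per slot.

In slot $t$ the BS chooses $u_i(t)\in\{0,1\}$ with $\sum_iu_i(t)\le K$,
where $1\le K\le N$. The source and destination channels $c_i^S(t)$ and
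$c_i^D(t)$ are Bernoulli variables with means $p_i^S,p_i^D\in(0,1]$. Put
$c_i(t)=c_i^S(t)c_i^D(t)$ and $p_i=p_i^Sp_i^D$. The stored packet reaches
the BS if $u_i(t)c_i^S(t)=1$. It reaches destination $i$, after a fixed
delay of $\theta_i\ge0$ slots, if $u_i(t)c_i(t)=1$. The channel variables,
the generation processes and the random seed $\xi$ of the scheduler are
mutually independent.

A policy is \emph{non-anticipative}, written $\pi\in\Pi$, if its decision in
slot $t$ depends only on $\xi$, on generations up to slot $t$ and on
channel states before slot $t$.

For a process $x$, write $\av{x}=\frac1T\sum_{t=1}^T\E[x(t)]$. We need three
standard facts about the sources, which we prove for completeness.

\begin{lemma}\label{lem:source}
Let $A_i(T)$ be the expected number of packets generated by source $i$ up to
slot $T$, and let $M_i=\E[X_i(X_i-1)]/2$. Then $\E[z_i(t)]\le M_i$ for all
$t$, and as $T\to\infty$,
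\[
\frac{A_i(T)}{T}\to\lambda_i,\qquad
\av{z_i}\to\bar z_i:=\frac{\lambda_i\E[X_i^2]-1}{2}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and note that $M=\sum_{k\ge0}k\,\PP(X>k)$. For
$0\le k<t$,
\[
\PP(z(t)=k)=\PP(z(t-k)=0)\,\PP(X>k),
\]
so $\E[z(t)]\le M$. With $A(n)=0$ for $n\le0$, summing over $t$ gives
\begin{equation}\label{eq:renewal}
\textstyle\sum_{t\le T}\PP(z(t)=k)=A(T-k)\,\PP(X>k).
\end{equation}
Since $0\le A(T)-A(T-k)\le k$, summing~\eqref{eq:renewal} over $k$ gives
$0\le A(T)\E[X]-T\le M$. Hence $A(T)/T\to\lambda$. Now multiply
\eqref{eq:renewal} by $k/T$ and sum over $k$. Dominated convergence gives
$\av{z}\to\lambda M=\bar z$.
\end{proof}

\subsection{Age of Information and a Balance Identity}

The AoI at destination $i$ is $h_i(t)=t$ for $t\le\theta_i+1$, and
\[
h_i(t+\theta_i+1)=
\begin{cases}
z_i(t)+\theta_i+1&\text{if }u_i(t)c_i(t)=1,\\
h_i(t+\theta_i)+1&\text{otherwise.}
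\end{cases}
\]
The Expected Weighted Sum AoI (EWSAoI) is the limit $J^\pi$ of
$\frac1N\sum_i\alpha_i\av{h_i}$, where $\alpha_i>0$. We do not assume that
the limit exists, and write $\underline J^\pi$ and $\overline J^\pi$ for the
lower and upper limits.

We remove the delay by setting
\[
g_i(t)=h_i(t+\theta_i)-\theta_i,\qquad w_i(t)=g_i(t)-z_i(t).
\]
Here $1\le g_i(t)\le t$, and $t-g_i(t)$ is the timestamp held by the
destination in slot $t+\theta_i$. The \emph{gap} $w_i(t)\ge0$ is the amount
by which that timestamp trails the source timestamp $t-z_i(t)$. With
$\theta=\max_i\theta_i$,
\[
\sum_{t\le T}h_i(t)-\theta^2\le\sum_{t\le T}h_i(t+\theta_i)
\le\sum_{t\le T+\theta}h_i(t).
\]
Therefore $\underline J^\pi$ and $\overline J^\pi$ are also the lower and
upper limits of
\begin{equation}\label{eq:JT}
\begin{aligned}
J_T&:=\frac1N\sum_i\alpha_i\big(\theta_i+\av{g_i}\big)\\
&\phantom{:}=\frac1N\sum_i\alpha_i\big(\theta_i+\av{z_i}+\av{w_i}\big).
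\end{aligned}
\end{equation}

In these variables the dynamics are $g_i(1)=1$ and
\begin{equation}\label{eq:dyn}
g_i(t+1)=g_i(t)+1-c_i(t)u_i(t)w_i(t).
\end{equation}
Under any $\pi\in\Pi$, the variable $c_i(t)$ is independent of
$u_i(t)w_i(t)$. Taking expectations in~\eqref{eq:dyn} and summing over
$t\le T$ gives the \emph{balance identity}
\begin{equation}\label{eq:balance}
p_i\av{u_iw_i}=1-\frac{\E[g_i(T+1)]-1}{T}\le1 .
\end{equation}
In words, each delivery advances the destination timestamp by the gap, and
in $T$ slots that timestamp advances by at most $T$.

\subsection{Observations and Estimates at the Base Station}

The observation $\Ob(t)$ lists the receptions at the BS before slot $t$,
marks those that repeated an earlier packet, and contains the values
$h_i(s)$ for $s\le t-\omega_i$. The feedback delay $\omega_i$ lies in
$\{0,1,\dots,\infty\}$, where $\infty$ means no feedback. The minimum mean
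square error estimators of~\cite[Eqs.~(16)--(17)]{ZK} are the conditional
means $\hat h_i(t+\theta_i)$ and $\hat z_i(t)$ of $h_i(t+\theta_i)$ and
$z_i(t)$ given $\Ob(t)$. Thus
\[
\hat w_i(t):=\E[w_i(t)\mid\Ob(t)]=\hat h_i(t+\theta_i)-\hat z_i(t)-\theta_i .
\]
If the decision is a function of $\Ob(t)$, the tower property gives
\begin{equation}\label{eq:tower}
\E[u_i(t)\hat w_i(t)]=\E[u_i(t)w_i(t)].
\end{equation}
The next remark is needed only if ties are broken at random.

\begin{remark}\label{rem:seed}
Equation~\eqref{eq:tower} also holds if each decision is a function of the
current observation and $\xi$. A value $o$ of $\Ob(t)$ determines all
earlier observations, and $\{\Ob(t)=o\}$ is the intersection of two events.
The first is that the decisions computed from $\xi$ and $o$ produce the
receptions listed in $o$; it involves only $(\xi,c^S)$. The second is that
these receptions produce the marks and feedback listed in $o$; it involves
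only $c^D$ and the generation processes. The two groups of variables
therefore remain independent given $\Ob(t)=o$. Since $w_i(t)$ is a function
of $o$ and the second group, $\E[w_i(t)\mid\Ob(t),\xi]=\hat w_i(t)$.
\end{remark}

\section{Lower Bound on the EWSAoI}\label{sec:lb}

Let $Q$ be the set of vectors $q$ with $0<q_i\le\min\{\lambda_i,p_i\}$ and
$\sum_iq_i/p_i\le K$. The lower bound of~\cite{ZK} is\footnote{In~\cite{ZK}
the minimizer is specified by Algorithm~1. With exact search, it returns the
feasible point $q_i=\min\{\lambda_i,p_i,\sqrt{\alpha_ip_i/(2N\gamma)}\}$,
where either $\sum_iq_i/p_i=K$ or $\gamma=0$. Coordinate by coordinate, this
point minimizes the objective plus $\gamma\sum_iq_i/p_i$ subject to
$0<q_i\le\min\{\lambda_i,p_i\}$. It therefore attains~\eqref{eq:LB}.}
\begin{equation}\label{eq:LB}
L_B=\min_{q\in Q}\ \frac1{2N}\sum_i\alpha_i
\Big(\frac1{q_i}+2\theta_i+1\Big).
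\end{equation}

\begin{theorem}\label{thm:lb}
In every network of Sec.~\ref{sec:model}, each policy $\pi\in\Pi$ satisfies
$\underline J^\pi\ge L_B$.
\end{theorem}
\begin{proof}
Let $Tq_i(T)$ be the expected number of distinct timestamps $t-g_i(t)$ with
$t\le T$. Two slots with the same value of $g_i$ have different timestamps.
So, at an independent uniformly random slot in $\{1,\dots,T\}$, $g_i$ takes
each value with probability at most $q_i(T)$. Subtracting an independent
uniform variable on $(0,1)$ leaves a nonnegative variable with density at
most $q=q_i(T)$. Its mean is at least $\int_0^{1/q}(1-qx)\,dx=1/(2q)$, and
hence
\begin{equation}\label{eq:count}
\av{g_i}\ge\frac1{2q_i(T)}+\frac12 .
\end{equation}
Each timestamp other than the initial one requires its own generated packet
and its own successful transmission, so
\begin{equation}\label{eq:rates}
q_i(T)\le\frac1T+\min\Big\{\frac{A_i(T)}{T},\ p_i\av{u_i}\Big\}.
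\end{equation}
We may assume $\underline J^\pi<\infty$. Choose horizons along which
$J_T\to\underline J^\pi$ and $q(T)$ converges. The limit has positive
coordinates by~\eqref{eq:count}. It lies in $Q$ by~\eqref{eq:rates},
Lemma~\ref{lem:source} and $\sum_i\av{u_i}\le K$. Insert~\eqref{eq:count}
in~\eqref{eq:JT} and pass to the limit.
\end{proof}

\section{Randomized Scheduling Policy}\label{sec:R}

A randomized policy $r$ uses its seed to draw a set of $K$ sources
independently in each slot. Source $i$ is included with probability
$\mu_i\in(0,1]$, where $\sum_i\mu_i=K$.\footnote{Every such $\mu$ is
realized by systematic sampling~\cite{Madow}: tile $[0,K)$ with half-open
intervals of lengths $\mu_i$, and select those that meet $U+\mathbb Z$,
where $U$ is uniform on $[0,1)$.}

\begin{proposition}\label{prop:r}
In every network of Sec.~\ref{sec:model}, the EWSAoI of a randomized policy
exists and equals
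\begin{equation}\label{eq:Jr}
J^r=\frac1N\sum_i\alpha_i\Big(\theta_i+\bar z_i+\frac1{p_i\mu_i}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Put $s=p_i\mu_i$. Since $u_i(t)$ is independent of $w_i(t)$,
\eqref{eq:dyn} and Lemma~\ref{lem:source} give
\[
\E[g_i(t+1)]\le1+(1-s)\E[g_i(t)]+sM_i .
\]
By induction, $\E[g_i(t)]\le M_i+1/s$ for all $t$. Then~\eqref{eq:balance}
gives $s\av{w_i}\to1$, and~\eqref{eq:JT} gives~\eqref{eq:Jr}.
\end{proof}

\begin{remark}\label{rem:half}
The formula in~\cite[Proposition~3]{ZK} has $\bar z_i-\frac12$ in place of
$\bar z_i$. The case $N=K=p_1=\alpha_1=1$, $X_1\equiv1$, $\theta_1=0$, in
which $h_1\equiv1$, confirms~\eqref{eq:Jr}. For Bernoulli generation,
$\bar z_i=1/\lambda_i-1$, in agreement with~\cite[Proposition~4]{KM}.
\end{remark}

By~\eqref{eq:Jr}, the probabilities $\mu^R$ of the Optimal Randomized Policy
$R$ minimize $\sum_i\alpha_i/(p_i\mu_i)$, as in~\cite[Eq.~(9)]{ZK}. This sum
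decreases in each $\mu_i$ and $K\le N$, so $\mu^R$ is also optimal among all
$\mu\in(0,1]^N$ with $\sum_i\mu_i\le K$.

\begin{theorem}\label{thm:R}
In every network of Sec.~\ref{sec:model}, $J^R\le\rho^*L_B$, and
$J^R\le3\underline J^\pi$ for all $\pi\in\Pi$.
\end{theorem}
\begin{proof}
Let $q$ attain~\eqref{eq:LB}. Comparing $\mu^R$ with $\mu_i=q_i/p_i$ gives
\begin{equation}\label{eq:add}
\begin{aligned}
J^R&\le\frac1N\sum_i\alpha_i\Big(\theta_i+\bar z_i+\frac1{q_i}\Big)\\
&\le2L_B+\frac1N\sum_i\alpha_i(\bar z_i-1).
\end{aligned}
\end{equation}
Since $q_i\le\lambda_i$, we have
$L_B\ge\frac1{2N}\sum_i\alpha_i(1/\lambda_i+1)$. Also
$2(\bar z_i-1)=\lambda_i\E[X_i^2]-3$. The last term of~\eqref{eq:add} is
therefore at most $(\rho^*-2)L_B$, which proves the first claim. That term
is also at most $\underline J^\pi$, by~\eqref{eq:JT} and $w_i\ge0$. Together
with Theorem~\ref{thm:lb}, this proves the second.
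\end{proof}

\section{Max-Weight Policy with Estimation}\label{sec:MW}

Set $\beta_i=\alpha_i/(p_i\mu_i^R)$, the choice made in the proof
of~\cite[Theorem~7]{ZK}. In slot $t$, MW serves $K$ sources with the largest
weights $\beta_ip_i\hat w_i(t)$. Ties may be resolved by any rule based on
$\Ob(t)$ and $\xi$.

\begin{theorem}\label{thm:main}
In every network of Sec.~\ref{sec:model}, with finite or infinite feedback
delays, this policy satisfies
\[
L_B\le\underline J^{MW}\le\overline J^{MW}\le J^R\le\rho^*L_B .
\]
Moreover, $\overline J^{MW}\le3\underline J^\pi\le\rho\underline J^\pi$ for
every $\pi\in\Pi$.
\end{theorem}
\begin{proof}
The $K$ largest weights add up to at least the mean total weight of the set
drawn by $R$. Since $\mu_i^R\beta_ip_i=\alpha_i$, this says
\[
\sum_i\alpha_i\hat w_i(t)\le\sum_i\beta_ip_iu_i(t)\hat w_i(t).
\]
Take expectations, use~\eqref{eq:tower}, and average over $t\le T$. The
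balance identity~\eqref{eq:balance} then gives
\[
\sum_i\alpha_i\av{w_i}\le\sum_i\beta_ip_i\av{u_iw_i}
\le\sum_i\frac{\alpha_i}{p_i\mu_i^R}.
\]
By~\eqref{eq:JT}, Lemma~\ref{lem:source} and~\eqref{eq:Jr}, it follows that
$\overline J^{MW}\le J^R$. The remaining inequalities are
Theorems~\ref{thm:lb} and~\ref{thm:R}, together with $\rho\ge3$.
\end{proof}

\begin{remark}
By~\eqref{eq:rhostar}, $\rho^*-2$ is at most the average of the numbers
$\lambda_i^2\E[X_i^2]$ with weights $\alpha_i/\lambda_i$, whereas $\rho-2$
is their average with weights $\alpha_i$. So~\eqref{eq:claim} holds as
printed if the rates are all equal or these numbers are all equal. This
includes every network simulated in~\cite{ZK}. For arbitrary rates we get
$\rho^*\le3$ under periodic generation and $\rho^*\le4$ under Bernoulli
generation, which are the two values in~\cite[Remark~5]{ZK}.
\end{remark}

\section{Tightness and a Counterexample}\label{sec:tight}

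This section is not used in the proof of Theorem~\ref{thm:main}. It shows
why that theorem has $\rho^*$ in place of $\rho$.

\begin{proposition}\label{prop:tight}
Fix $N$, the priorities and the laws of the $X_i$. Over all choices of $K$,
channel reliabilities and delays, both $J^R/L_B$ and $\overline J^{MW}/L_B$
have supremum $\rho^*$. Hence~\eqref{eq:claim} holds for all these choices
if and only if $\rho^*\le\rho$.
\end{proposition}
\begin{proof}
Theorem~\ref{thm:main} bounds both ratios by $\rho^*$. Take $K=N$,
$\theta_i=0$ and $p_i=\varepsilon\lambda_i$ with $0<\varepsilon\le1$. Both
policies then serve every source in every slot, and $q_i=p_i$
attains~\eqref{eq:LB}. By~\eqref{eq:Jr},
\[
\frac{J^{MW}}{L_B}=\frac{J^R}{L_B}
=2+\frac{\sum_i\alpha_i(\lambda_i\E[X_i^2]-3)}
{\sum_i\alpha_i\big(1/(\varepsilon\lambda_i)+1\big)} .
\]
If the numerator is nonnegative, this equals $\rho^*$ at $\varepsilon=1$.
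Otherwise it tends to $2=\rho^*$ as $\varepsilon\to0$.
\end{proof}

For a counterexample with bounded periods, take $N=K=2$,
$\alpha_1=\alpha_2=1$ and $\theta_1=\theta_2=0$. Let $X_1\equiv1$ and
$p_1=1$. Let $X_2$ equal $1$ or $99$ with equal probabilities, and let
$p_2=1/50$. Then $\lambda_2=1/50$, $\E[X_2^2]=4901$ and $\bar z_2=48.51$, so
\begin{align*}
\rho&=2+(1+1.9604)/2=3.4802,\\
L_B&=(2+51)/4=13.25,\\
J^{MW}=J^R&=(1+48.51+50)/2=49.755 .
\end{align*}
Thus $\rho L_B<46.12<J^{MW}$. The discrepancy in Remark~\ref{rem:half} is
not the cause, since the formula of~\cite{ZK} would give $49.255$.

\section{Final Remarks}\label{sec:final}

We derived the performance guarantee for Max-Weight with estimation from a
count of timestamps and a balance identity. The first two inequalities
of~\cite[Theorem~7]{ZK} hold unchanged. The third holds with the tight
constant $\rho^*$, and the ratio to the true optimum is at most $3$. The
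estimators enter only as conditional means, and we have not analyzed the
recursions proposed in~\cite{ZK} for computing them. Natural next questions
are how the guarantee degrades under approximate estimates, and whether the
factor $3$ can be lowered when MW is compared only with policies that share
its observations.

\begin{thebibliography}{10}

\bibitem{ZK} Z.~Zhao and I.~Kadota, ``Optimizing Age of Information without
knowing the Age of Information,'' arXiv:2501.06688, 2025.

\bibitem{KM} I.~Kadota and E.~Modiano, ``Minimizing the Age of Information
in wireless networks with stochastic arrivals,'' in \emph{Proc.\ ACM
MobiHoc}, 2019, arXiv:1905.07020.

\bibitem{TTM} V.~Tripathi, R.~Talak, and E.~Modiano, ``Age of Information
for discrete time queues,'' arXiv:1901.10463, 2019.

\bibitem{Neely} M.~J. Neely, \emph{Stochastic Network Optimization with
Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

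\bibitem{Liu} J.~Liu, R.~Zhang, A.~Gong, and H.~Chen, ``Optimizing Age of
Information in wireless uplink networks with partial observations,''
arXiv:2202.03152, 2022.

\bibitem{Inoue} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general
formula for the stationary distribution of the Age of Information and its
application to single-server queues,'' arXiv:1804.06139, 2018.

\bibitem{Li} A.~Li, Y.~\.Ince, and E.~Uysal, ``Optimal preemption:
Guaranteeing information freshness in mean age and beyond,''
arXiv:2611.26378, 2026.

\bibitem{SU} A.~Soysal and S.~Ulukus, ``Age of Information in G/G/1/1
systems: Age expressions, bounds, special cases, and optimization,''
arXiv:1905.13743, 2019.

\bibitem{Saurav} K.~Saurav, ``3-competitive policy for minimizing Age of
Information in multi-source M/G/1 queuing model,'' arXiv:2201.03502, 2022.

\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,''
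\emph{Ann.\ Math.\ Statist.}, vol.~20, pp.~333--354, 1949.

\end{thebibliography}
\end{document}
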